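# A Factor Representation Theorem without Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Chamberlain and Rothschild says that a large cross-section has an approximate $m$-factor structure exactly when the $(m+1)$-th eigenvalue of its covariance matrix stays bounded. Robust factor analysis is meant for data that may have no covariance matrix, and it has had to assume the factor structure, often together with an elliptical law. We prove a representation theorem for an arbitrary sequence of random variables. The following are equivalent: there are $m$ factors with errors that diversify in probability; any $m+1$ well-diversified portfolios are asymptotically affinely dependent; and the $(m+1)$-th eigenvalue of a new matrix of Kendall's tau type stays bounded. The proof rests on a dimension-free Courant–Fischer theorem for quantiles. When diversification is measured in the $\ell_q$ norm, $0<q\le\infty$, the first two statements remain equivalent if and only if $q\ne1$. We also obtain the arbitrage pricing relation without moments, and we show that the structure can be estimated by a convex program.

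## 1 Introduction

The approximate factor model rests on a representation theorem. Chamberlain and Rothschild (1983) showed that a square-integrable sequence $y_1,y_2,\dots$ splits into $m$ common factors and a diversifiable remainder exactly when at most $m$ eigenvalues of its covariance matrices diverge. This makes the number of factors a property of the law of the data, and it explains why principal component analysis (PCA) finds the factors. Forni and Lippi (2001) gave the dynamic version, and Barigozzi and Gersing (2026) give a recent account. This whole theory is set in $L^2$.

A second literature estimates factor models when moments may not exist. He et al. (2022) apply PCA to the spatial Kendall's tau matrix and recover the classical rates when factors and errors are jointly elliptical. Fan et al. (2018), Yu et al. (2019) and Cen et al. (2026) also work with elliptical models. Quantile factor models (Chen et al., 2021; Liu, 2026) instead postulate a low-rank conditional quantile. In all these papers the factor structure is an assumption. To our knowledge, no criterion has been available for deciding whether a general heavy-tailed cross-section has one, or for saying which spectrum counts its factors.

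The obvious candidate does not work. Example 4.1 below has no factor at all, yet the leading eigenvalues of its spatial Kendall's tau matrix exceed the average eigenvalue by a factor of order at least $p/\log^2p$, where $p$ is the dimension. The classical proof does not transfer either. Convergence in probability has no orthogonal projections, and quantiles are not subadditive.

In this article we prove the representation theorem with no assumption on the joint distribution. There are three main contributions.

Firstly, we characterize factor structure through the joint behavior of $m+1$ portfolios, and through the spectrum of a *principal Kendall's tau matrix*. This matrix normalizes each pairwise difference by its leading principal components. It exists and is unique for every distribution.

Secondly, we prove a Courant–Fischer theorem for quantiles. The max–min and min–max quantiles of linear combinations are comparable to the square roots of the eigenvalues of a trimmed second-moment matrix. The constants depend neither on the dimension nor on the law.

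Thirdly, we determine for which $\ell_q$ notions of diversification the portfolio characterization holds. Values $q<2$ are needed for independent stable errors (Fama, 1965). The only exception is $q=1$.

Some parts have close antecedents. The factorization theory of Nikishin (1970) and Maurey (1974) shows that a diversifiable sequence is a random scalar times a sequence with bounded second-moment matrices. Together with the Chamberlain–Rothschild theorem, this gives the equivalence of (a), (d) and (e) in Theorem 3.1. The new content of that theorem is criteria (b) and (c). Up to constants, the case $k=1$ of Theorem 3.2 is a quantitative form of the same factorization, and a version appears in robust mean estimation as a duality between two notions of center (Hopkins et al., 2020). That argument uses the convexity of the largest eigenvalue, which fails for the later eigenvalues. Theorem 3.3 uses the theorems of Kalton (1978) and Kalton and Roberts (1983) on quasi-linear functionals.

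We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, the $\ell_q$ (quasi-)norm is $\|\cdot\|_q$, and the Frobenius norm is $\|\cdot\|_F$. The $j$-th largest eigenvalue and singular value are $\lambda_j$ and $\sigma_j$, taken to be zero when $j$ exceeds the dimension. The space of random variables with convergence in probability is $L^0$. The letter $C$ denotes an absolute constant that may change between lines.

Section 2 introduces the model, the matrix and the estimators. Section 3 states the theorems, Section 4 gives three examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Diversifiable errors and the principal Kendall's tau matrix

A *portfolio* is a real sequence $w$ with finitely many nonzero entries, and $\mathcal W$ is the space of portfolios. For a random sequence $x$, write $w^\top x=\sum_iw_ix_i$ and $x^{(p)}=(x_1,\dots,x_p)^\top$.

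A random sequence $\epsilon$ is *diversifiable* if $w_\nu^\top\epsilon\to0$ in probability whenever $\|w_\nu\|\to0$. Equivalently, $\{w^\top\epsilon:\|w\|\le1\}$ is tight. This is the classical definition with convergence in probability in place of mean square. It covers, for example, multivariate $t$ errors with bounded scatter and any number of degrees of freedom.

A sequence $y$ has an *$m$-factor representation* if
$$
y_i=\mu_i+l_i^\top f+\epsilon_i,\qquad i\ge1,\tag{2.1}
$$
where $\mu_i\in\mathbb R$ and $l_i\in\mathbb R^m$ are deterministic, $f$ is a random vector and $\epsilon$ is diversifiable. The dependence between $f$ and $\epsilon$ is unrestricted. We write $L$ for the matrix with rows $l_i^\top$ and $L_p$ for its first $p$ rows. A representation with the smallest possible $m$ is *minimal*.

Let $\Delta$ denote the difference between two independent copies. The spatial Kendall's tau matrix is $\mathrm E(xx^\top/\|x\|^2)$ with $x=\Delta y^{(p)}$. We change its denominator.

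Fix an integer $r\ge1$ and a number $\gamma>0$. For a $p\times p$ matrix $K\succeq0$, let $\mathcal P_r(K)$ be the convex hull of the orthogonal projections onto spans of $\min(r,p)$ leading eigenvectors of $K$. It is a single projection unless there is a tie, and its elements commute with $K$. For a random vector $x\in\mathbb R^p$, consider the equations
$$
K=\mathrm E(u\,xx^\top),\qquad u=\frac1{1+x^\top Bx},\qquad B=\gamma\,\Pi(I+K)^{-1},\qquad \Pi\in\mathcal P_r(K).\tag{2.2}
$$
These resemble the equations of M-functionals of scatter (Maronna, 1976; Tyler, 1987; Dümbgen, 1998), except that only the leading components enter the weight. The average weight removed, $\mathrm E(1-u)$, is at most $r\gamma$ in every dimension (Lemma A.1).

**Lemma 2.1.** *For every random vector $x$, (2.2) has a solution, and $K$ and $u$ are unique. If $x$ takes finitely many values, then $u$ is the unique minimizer over positive weights of*
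$$
\mathrm E(u-\log u)+\gamma\sum_{j\le r}\log\big\{1+\lambda_j\big(\mathrm E(u\,xx^\top)\big)\big\},\tag{2.3}
$$
*and this criterion is convex in $\log u$.*

The *principal Kendall's tau matrix* $K_p=K_p(r,\gamma)$ is the solution for $x=\Delta y^{(p)}$.

### 2.2 Estimation procedure

Given observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$, let $\hat K$ solve (2.2) for the uniform distribution on the differences $\mathbf y_t-\mathbf y_s$, $t\ne s$. It is obtained from the convex program (2.3).

We then follow the two steps of He et al. (2022), with $\hat K$ in place of their matrix. Let $\hat\Gamma$ hold the $m$ leading eigenvectors of $\hat K$, with ties broken by a fixed measurable rule. Put
$$
\hat L=\sqrt p\,\hat\Gamma,\qquad \hat f_t=p^{-1}\hat L^\top\mathbf y_t,\qquad \hat P=\hat\Gamma\hat\Gamma^\top .
$$
When $m$ is unknown, we estimate it by $\hat m=\#\{j:\lambda_j(\hat K)>\theta\}$ for a threshold $\theta$.

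## 3 Theoretical results

The first three theorems need no distributional assumptions. A tuple of portfolios is written as a matrix $W$ with one portfolio in each column.

**Theorem 3.1.** *Let $y$ be any sequence of real random variables, and let $0\le m<r$ be integers. The following are equivalent.*

*(a) $y$ has an $m$-factor representation.*

*(b) For every sequence $W_\nu$ of $(m+1)$-tuples of portfolios whose norms tend to zero, there are unit vectors $v_\nu\in\mathbb R^{m+1}$ and constants $a_\nu$ such that $v_\nu^\top W_\nu^\top y-a_\nu\to0$ in probability.*

*(c) $\sup_p\lambda_{m+1}\{K_p(r,\gamma)\}<\infty$ for every $\gamma>0$.*

*(d) (2.1) holds with $\epsilon_i=\zeta e_i$, where $\zeta$ is a finite positive random variable and $\mathrm E(w^\top e)^2\le\|w\|^2$ for all $w$.*

*(e) Under some equivalent probability measure, all $y_i$ are square integrable and $\sup_p\lambda_{m+1}\{\mathrm{Cov}(y^{(p)})\}<\infty$.*

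*In a minimal representation, the span of $1,f_1,\dots,f_m$ is unique, and the column space of $L$ is unique modulo $\ell_2$. If moreover $m\ge1$, then*
$$
\pi_f:=\inf_{a\ne0}\mathrm P(a^\top\Delta f\ne0)>0,
$$
*and $\lambda_m(K_p)\to\infty$ whenever $r\gamma<\pi_f$.*

Thus, for all small $\gamma$, the number of diverging eigenvalues of $K_p$ is exactly the number of factors. If $f$ has a density, then $\pi_f=1$. Statement (d) shows that one feature of the elliptical model, a single scalar that carries the heavy tails of all the errors, is present in every model (2.1).

The pricing relation of Ross (1976) follows, although expected returns need not exist.

**Corollary 3.1.** *Suppose that excess returns $y$ satisfy (b) or (c), and that no sequence of portfolios has $w_\nu^\top y\to1$ in probability. Then (2.1) holds, and $\sum_i(\mu_i-l_i^\top\lambda)^2<\infty$ for some $\lambda\in\mathbb R^m$.*

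The main step towards Theorem 3.1 is a finite-dimensional inequality. For a real random variable $\xi$, let $Q_\delta(\xi)=\inf\{t\ge0:\mathrm P(|\xi|>t)\le\delta\}$. For a random vector $x\in\mathbb R^p$, define
$$
\begin{aligned}
b_k(\delta)&=\sup_{\dim E=k}\ \inf_{w\in E,\ \|w\|=1}Q_\delta(w^\top x),\\
c_k(\delta)&=\inf_{\dim V=k-1}\ \sup_{w\perp V,\ \|w\|=1}Q_\delta(w^\top x),\\
d_k(\delta)&=\inf_{\mathrm P(A)\ge1-\delta}\lambda_k^{1/2}\{\mathrm E(xx^\top1_A)\}.
\end{aligned}
$$
The last infimum is over events for which the expectation is finite.

Every $k$-dimensional subspace meets $V^\perp$ nontrivially, so $b_k(\delta)\le c_k(\delta)$. Chebyshev's inequality gives $c_k(\delta+\eta)\le\eta^{-1/2}d_k(\delta)$. The next theorem supplies the reverse direction.

**Theorem 3.2.** *For every random vector in $\mathbb R^p$, every $k\le p$, and all $\delta,\eta>0$ with $\delta+\eta<1$,*
$$
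d_k(\delta+\eta)\le(C/\eta)^{k+2}\,b_k(\delta),\tag{3.1}
$$
$$
d_j(\delta+\eta)\le(C/\eta)\,b_k(\delta)\qquad\text{for all } j\ge Ck/\eta^5.\tag{3.2}
$$

To read (3.1), suppose that every $k$-dimensional space of portfolios contains one unit portfolio with a small quantile. Then $k-1$ fixed linear constraints make all remaining unit portfolios small in mean square, outside a single event of almost the same probability. Inequality (3.2) removes the dependence on $k$ at the cost of a proportional shift of the index. Example 4.2 shows that the dependence on $k$ cannot be removed from (3.1).

Independent symmetric $\alpha$-stable errors with $\alpha<2$ are not diversifiable in the Euclidean sense, because $w^\top\epsilon$ has scale $\|w\|_\alpha$. The next result covers them.

**Theorem 3.3.** *Let $0<q\le\infty$. Measure portfolios by $\|\cdot\|_q$, both in the definition of diversifiability and in (b). If $q\ne1$, then (a) and (b) are equivalent for every $y$ and every $m$. If $q=1$, there is a sequence that satisfies (b) with $m=1$ and has no representation with finitely many factors.*

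For estimation we return to the Euclidean norm and make two assumptions.

**Assumption A.** The observations are independent copies of $y^{(p)}$, where $y$ has a minimal representation (2.1) with $m\ge1$.

**Assumption B.** The tuning constants are fixed, with $r>m$ and $r\gamma<\pi_f$.

Neither assumption restricts the tails, the shape of the distribution or the strength of the factors.

**Theorem 3.4.** *Under Assumptions A and B, as $n,p\to\infty$,*
$$
\lambda_{m+1}(\hat K)=O_p\Big(1+\frac pn\Big),\qquad \frac1p\big\|(I-\hat P)L_p\big\|_F^2=O_p\Big(\frac1n+\frac1p\Big).
$$
*If $\mu=0$, then $p^{-1}\|\hat L\hat f_t-L_pf_t\|^2=O_p(1/n+1/p)$ for each $t$, where $f_t$ is the factor vector of observation $t$. If $1+p/n=o(\theta)$ and $\theta=o\{\lambda_m(L_p^\top L_p)\}$, then $\mathrm P(\hat m=m)\to1$.*

The rate for the common components is the one that He et al. (2022) obtain under ellipticity. For the loadings they have $1/p^2$ in place of $1/p$. In the present generality, $L$ is identified only up to square-summable columns.

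For weak factors with $\lambda_m(L_p^\top L_p)\asymp p^\beta$, $0<\beta<1$, the loading space is estimated consistently when $p^{1-\beta}=o(n)$. The bound of Cen et al. (2026), which is for elliptical data but also allows anomalies, requires $p^{2-2\beta}=o(n)$.

## 4 Examples

**Example 4.1 (the spatial Kendall's tau matrix does not count factors).** Let $g_i$ be independent standard normal variables. Let $N$ be independent of them, with $\mathrm P(N=i)=1/\{i(i+1)\}$, and put
$$
y_i=\{1+\exp(i)1_{\{N=i\}}\}\,g_i.
$$
Since $w^\top y=w^\top g+w_N\exp(N)g_N$, this sequence is diversifiable.

Its spatial Kendall's tau matrix has trace one and is diagonal by sign symmetry. Take $\log p\le i\le p$, and condition on $N$ being $i$ in one copy and $1$ in the other. Then $\Delta y_i$ is Gaussian with variance at least $p^2$, while the other coordinates have total variance $O(p)$. For large $p$, the $i$-th diagonal entry is therefore at least a constant times $i^{-2}$. Hence the $j$-th eigenvalue is at least of order $1/\log^2p$ for each fixed $j$.

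By contrast, the Gaussian model $y_i=i^{-1/4}g_0+g_i$ has one factor, and its largest spatial Kendall's tau eigenvalue is $O(p^{-1/2})$. So no deterministic rescaling of that matrix can replace $K_p$ in (c).

**Example 4.2 (the constant in (3.1) must grow with $k$).** Let $x\in\mathbb R^{k+1}$ have coordinates $\beta_ig_i$, with $\beta_i$ Bernoulli$(1/2)$, $g_i$ standard normal, and all variables independent.

The unit normal $a$ of any hyperplane has a coordinate with $a_j^2\le1/(k+1)$. Project the $j$-th coordinate vector onto the hyperplane. The resulting portfolio has squared norm $1-a_j^2$ and return $x_j-a_ja^\top x$. Since $\mathrm P(x_j\ne0)=1/2$, Chebyshev's inequality gives $b_k(0.6)\le\sqrt{5/k}$.

On the other hand, by continuity every plane contains a unit vector $w$ with all $w_i^2\le1/2$. Its coordinates split into two groups, each of squared norm at least $1/4$. By symmetry, each group contributes at least $1/8$ to $\sum_i\beta_iw_i^2$ with probability at least $1/2$. So the conditional variance of $w^\top x$ is at least $1/8$ with probability at least $3/4$. It follows that $c_k(0.7)$, and hence $d_k(0.65)$, is bounded below uniformly in $k$.

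**Example 4.3 (failure at $q=1$).** This is a probabilistic form of the functional of Ribe (1979); see also Kalton (1981). Let $y_i=gs_i$, where $g$ is standard normal, $\mathrm P(s_i>t)=1/t$ for $t\ge1$, and all variables are independent. Put $a(w)=\sum_iw_i\log(1/|w_i|)$.

For $\|w\|_1\le1$, replace $s_i$ by $s_i1\{s_i\le1/|w_i|\}$. This changes $w^\top s$ with probability at most $\|w\|_1$. The truncated sum has mean $a(w)$ and variance at most $\|w\|_1$. Therefore
$$
w^\top y-a(w)g\to0\quad\text{in probability as }\|w\|_1\to0.\tag{4.1}
$$
Given two portfolios $w$ and $w'$, choose a unit vector orthogonal to $(a(w),a(w'))$. This proves (b) with $m=1$.

Now suppose (2.1) held for some $m$ with $\ell_1$-diversifiable errors. We may assume that $1,f_1,\dots,f_m$ are linearly independent. Both $\{y_i\}$ and $\{\epsilon_i\}$ are tight, so Lemma A.3 shows that $(\mu_i,l_i)$ is bounded in $i$. Then $y$ is itself $\ell_1$-diversifiable. But the portfolio with $p$ weights equal to $1/(p\log p)$ has $\|w\|_1\to0$ and $a(w)\to1$. By (4.1) its return tends to $g$, a contradiction.

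## 5 Discussion

We have shown that the existence of a factor structure, and the number of factors, can be read from the law of an arbitrary cross-section. The principal Kendall's tau matrix takes the role that the covariance matrix has in the classical theory.

Several questions remain. The best constant in (3.1) lies between order $\sqrt k$ and an exponential in $k$. For $q\ne2$ we have the portfolio criterion but no spectral criterion, so Theorem 3.4 does not cover i.i.d. errors of infinite variance. We have not studied serial dependence, or the numerical performance of $\hat K$.

## Appendix: Proofs of Main Theorems

We begin with six lemmas. Theorem 3.2 is then proved first, since Theorems 3.1, 3.3 and 3.4 depend on it.

**Lemma A.1.** *Let $(K,\Pi)$ solve (2.2), and put $\kappa_j=\lambda_j(K)$.*

*(i) $\mathrm E(1-u)=\mathrm{Tr}(BK)=\gamma\sum_{j\le r}\kappa_j/(1+\kappa_j)\le r\gamma$. Also $B^{1/2}KB^{1/2}\preceq\gamma I$, $\|B\|\le\gamma$ and $\mathrm{Tr}B\le r\gamma$.*

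*(ii) If $\gamma\le1$ and $r=\lceil2/\gamma\rceil$, then $\kappa_r\le1$ and $\mathrm{Tr}B\le3$.*

*(iii) Let $m<\min(r,p)$, and suppose that $x-\xi$ takes values in a fixed subspace $V$ of dimension at most $m$. Then there is a matrix $B'\succeq0$ with*
$$
\mathrm{Tr}B'\le\frac{(m+1)\gamma}{1+\kappa_{m+1}},\qquad \gamma\le\mathrm{Tr}B'+\mathrm E\min(1,\xi^\top B'\xi).\tag{A.1}
$$

*Proof.* Part (i) follows from $1-u=u\,x^\top Bx$ and the fact that $\Pi$ commutes with $K$. For (ii), part (i) gives $1\ge2\kappa_r/(1+\kappa_r)$, and $r\gamma\le3$.

For (iii), write $\Pi$ as an average of leading projections. Each of them dominates a leading projection of rank $m+1$. Averaging these gives $\Pi'\in\mathcal P_{m+1}(K)$ with $\Pi'\preceq\Pi$. Put $B'=\gamma\Pi'(I+K)^{-1}\preceq B$. Its trace is $\gamma\sum_{j\le m+1}(1+\kappa_j)^{-1}$, which gives the first bound.

Let $z=B'^{1/2}x$, and let $T$ be the orthogonal projection onto $B'^{1/2}V$. Then
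$$
(m+1)\gamma-\mathrm{Tr}B'=\mathrm{Tr}(B'K)=\mathrm E\,u\|Tz\|^2+\mathrm E\,u\|(I-T)z\|^2.
$$
The first term on the right is at most $m\gamma$, because $B'^{1/2}KB'^{1/2}\preceq\gamma I$. The second integrand is at most $u\,x^\top Bx\le1$, and it is also at most $\xi^\top B'\xi$. ∎

*Proof of Lemma 2.1.* **Existence.** By Ky Fan's principle, $\mathcal P_r(K)$ is the set of maximizers of $\mathrm{Tr}(\Pi K)$ over
$$
\mathcal F=\{\Pi:0\preceq\Pi\preceq I,\ \mathrm{Tr}\,\Pi=\min(r,p)\}.
$$
Suppose first that $x$ is bounded. On $\{K:0\preceq K\preceq\mathrm Exx^\top\}\times\mathcal F$, define $u$ from $B=\gamma(I+K)^{-1/2}\Pi(I+K)^{-1/2}$. The correspondence $(K,\Pi)\mapsto\{\mathrm E\,uxx^\top\}\times\mathcal P_r(K)$ has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which solves (2.2).

For general $x$, take solutions $(K_\nu,\Pi_\nu)$ for $x1\{\|x\|\le\nu\}$. By (A.1) with $m=0$, the number $t=\gamma/(1+\|K_\nu\|)$ satisfies $\gamma\le t+\mathrm E\min(1,t\|x\|^2)$. So $K_\nu$ is bounded. Along a subsequence, $(K_\nu,\Pi_\nu)\to(K,\Pi)$ with $\Pi\in\mathcal P_r(K)$.

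Define $B$ and $u$ from this limit, and put $K^\circ=\mathrm E\,uxx^\top$. Fatou's lemma gives $K^\circ\preceq K$. Bounded convergence gives
$$
\mathrm{Tr}(BK)=\lim_\nu\mathrm E(1-u_\nu)=\mathrm E(1-u)=\mathrm{Tr}(BK^\circ).
$$
Hence $B(K-K^\circ)=0$ and $\Pi(K-K^\circ)=0$. It follows that $B(I+K^\circ)=\gamma\Pi$. Also $\mathrm{Tr}(\Pi K^\circ)=\mathrm{Tr}(\Pi K)\ge\mathrm{Tr}(\Pi'K^\circ)$ for all $\Pi'\in\mathcal F$. Thus $(K^\circ,\Pi)$ solves (2.2).

**Uniqueness.** Put $F(K)=\sum_{j\le r}\log\{1+\lambda_j(K)\}$, and let $(K_0,\Pi_0,B_0,u_0)$ be a solution. Let $u_1>0$ be any weight such that $K_1=\mathrm E\,u_1xx^\top$ is finite and $a=\log(u_1/u_0)$ is integrable.

Take a leading projection $P$ that has positive weight in $\Pi_0$. Choose a basis $(v_j)$ of its range that is orthonormal for $I+K_0$ and orthogonal for $I+K_1$. Then $P(I+K_0)^{-1}=\sum_jv_jv_j^\top$, each $u_0(v_j^\top x)^2$ is bounded, and $\|v_j\|^2+\mathrm E\,u_0(v_j^\top x)^2=1$. Jensen's inequality gives
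$$
\mathrm E\{u_0(v_j^\top x)^2a\}\le\log\{v_j^\top(I+K_1)v_j\}.
$$
If $U$ is an orthonormal basis of the range of $P$, the right sides sum to $\log\det\{U^\top(I+K_1)U\}-F(K_0)$. By interlacing, this is at most $F(K_1)-F(K_0)$. Averaging over $P$ gives
$$
\mathrm E\{(1-u_0)a\}\le\gamma\{F(K_1)-F(K_0)\}.\tag{A.2}
$$

Suppose $u_1$ comes from a second solution. Then $\mathrm E(u_1/u_0)=\mathrm Eu_1+\mathrm{Tr}(B_0K_1)<\infty$, and likewise $\mathrm E(u_0/u_1)<\infty$, so $a$ is integrable. Add (A.2) to the same inequality with the roles exchanged. This gives $\mathrm E\{(u_1-u_0)\log(u_1/u_0)\}\le0$, so $u_1=u_0$.

**The convex program.** For finitely supported $x$, (A.2) shows that the value of (2.3) at $u_1$ exceeds its value at $u_0$ by at least $\mathrm E\,u_0\{\exp(a)-1-a\}$. This is positive unless $a=0$. Finally, $F(K)=\max_U\log\det(I+U^\top KU)$ over $U$ with $\min(r,p)$ orthonormal columns. By the Cauchy–Binet formula, each determinant is a polynomial in the weights with nonnegative coefficients. Its logarithm is therefore convex in $\log u$. ∎

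We will use the following direct consequence of the definition of $b_k$. If $b_k(\delta)<1$, then for every $p\times k$ matrix $M$ there is a unit vector $v$ with
$$
\mathrm P\big(|v^\top M^\top x|>\|M\|\big)\le\delta.\tag{A.3}
$$

**Lemma A.2.** *Suppose $b_k(\delta)<1$ and $0<\eta<1$. Let $H\succeq0$ have trace at most one. Then there is a subspace $V$ of dimension at most $k-1$ such that, with $R=(C/\eta)^{k+1}$,*
$$
\mathrm P\Big\{\min_{a\in V}(x-a)^\top H(x-a)\le R^2\Big\}\ge1-\delta-\eta.
$$

*Proof.* For a matrix $Z$ with $k$ columns, let $h_j$ be the distance from column $j$ to the span of the others. A unit vector has a coordinate of size at least $k^{-1/2}$, so
$$
\sigma_k(Z)\ge k^{-1/2}\min_jh_j.\tag{A.4}
$$
Put $N=\lceil2k/\eta\rceil$, $\beta=\eta/\{2\binom Nk\}$ and $s=\beta/(3k^{3/2})$. Let $z=H^{1/2}x$, let $Z$ consist of $k$ independent copies of $z$, and let $G$ be an independent $p\times k$ standard Gaussian matrix.

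Write $Z=OS$, where $O$ has $k$ orthonormal columns. Given $Z$, the matrix $G^\top O$ is standard Gaussian. By (A.4), $\mathrm P\{\sigma_k(G^\top O)<s\}\le k^{3/2}s=\beta/3$. Also $\sigma_k(G^\top Z)\ge\sigma_k(G^\top O)\sigma_k(Z)$ and $\mathrm E\|H^{1/2}G\|_F^2\le k$. By Markov's inequality we can fix $G$ such that
$$
\|H^{1/2}G\|\le\sqrt{3k},\qquad \mathrm P\{\sigma_k(G^\top Z)<s\,\sigma_k(Z)\}\le\beta.
$$
By (A.3), there is a unit vector $v$ for which the slab $D=\{z:|v^\top G^\top z|\le\sqrt{3k}\}$ has probability at least $1-\delta$. If all columns of $Z$ lie in $D$, then $\sigma_k(G^\top Z)\le\sqrt3\,k$.

Now draw $N$ independent copies $z_j=H^{1/2}x_j$. Outside an event of probability at most $\eta/2$, any $k$ of them that lie in $D$ form a matrix with $\sigma_k\le\sqrt3\,k/s$.

Consider the sets of at most $k-1$ indices whose points lie in $D$ and are linearly independent, including the empty set. Rank them first by size, then by the volume they span, and then by the sum of independent uniform labels attached to the indices. Let $J$ be the top-ranked set.

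Suppose that $z_j\in D$ is outside the span of the points of $J$. Then $|J|=k-1$, and $J$ has the largest volume among the $(k-1)$-subsets of $J\cup\{j\}$. So $j$ attains the minimum in (A.4) for these $k$ points. Outside the exceptional event, its distance from the span is therefore at most
$$
\sqrt3\,k^{3/2}/s=3\sqrt3\,k^3/\beta\le(C/\eta)^{k+1}=R,
$$
where we used $\binom Nk\le(3\mathrm e/\eta)^k$.

We finish with the leave-one-out argument of sample compression (Littlestone and Warmuth, 1986). By exchangeability, $\mathrm P(N\in J)\le(k-1)/N\le\eta/2$. If $N\notin J$, then $J$ equals the top-ranked set $J'$ among the first $N-1$ indices. With $V=\mathrm{span}\{x_j:j\in J'\}$, we obtain
$$
\mathrm P\{z_N\in D,\ \mathrm{dist}(z_N,H^{1/2}V)>R\}\le\eta.
$$
Since $V$ is independent of $z_N$, some realization of $V$ satisfies the same bound. ∎

**Lemma A.3.** *Let $g$ be a random vector whose coordinates are linearly independent in $L^0$, and put $\pi_0=\inf_{a\ne0}\mathrm P(a^\top g\ne0)$. Then $\pi_0>0$. For each $\pi_1<\pi_0$, there are $c>0$ and finitely many events determined by $g$, each of probability above $\pi_1$, such that for every unit vector $a$ we have $|a^\top g|>c$ on one of these events.*

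*Proof.* Fix a unit vector $a_0$. As $c\downarrow0$, the probability of $\{|a_0^\top g|>2c,\ \|g\|\le1/c\}$ increases to $\mathrm P(a_0^\top g\ne0)>0$. On this event, $|a^\top g|>c$ whenever $\|a-a_0\|<c^2$. Both claims follow by taking a finite subcover of the sphere. ∎

Call a representation $x=Lf+\epsilon$ without intercept *linear*. Call it *reduced* if the factors are linearly independent in $L^0$ and no nontrivial combination of the columns of $L$ is a continuous functional on $\mathcal W$. Let $\mathcal G(x)$ be the linear space of limits in probability of $w_\nu^\top x$ with $w_\nu\to0$.

**Lemma A.4.** *Equip $\mathcal W$ with any $\|\cdot\|_q$.*

*(i) A linear representation can be reduced without increasing the number of factors.*

*(ii) In a reduced representation, there are tuples $W_\nu\to0$ with $L^\top W_\nu=I$. Hence $W_\nu^\top x\to f$ in probability, and the factors form a basis of $\mathcal G(x)$.*

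*(iii) Let $q=2$. If $x=Lf+\epsilon$ is reduced with $k$ factors, and $x=L'f'+\epsilon'$ is another linear representation, then $L-L'H$ has columns in $\ell_2$ for some matrix $H$ of rank $k$.*

*Proof.* (i) If the factors are dependent, eliminate one. If a combination of columns is continuous, make it a column by a change of basis and move its term into $\epsilon$. Repeat as needed.

(ii) Suppose $\ker L^\top$ were not dense. The quotient of $\mathcal W$ by its closure would be a nonzero finite-dimensional Hausdorff space. A nonzero continuous functional would then vanish on $\ker L^\top$, and so be a combination of the columns, which is excluded. Also $L^\top$ is onto, since the columns are linearly independent. Take $W$ with $L^\top W=I$, and subtract from its columns approximations lying in $\ker L^\top$. The last claim follows because finite-dimensional subspaces of $L^0$ are closed.

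(iii) If $w_\nu\to0$ and $L'^\top w_\nu=0$, then $w_\nu^\top Lf\to0$ in probability, so $L^\top w_\nu\to0$. Thus each column of $L$ is continuous on $\ker L'^\top$, and it agrees there with an element of $\ell_2$. The difference is a combination of the columns of $L'$. Finally, $Hv=0$ implies $Lv\in\ell_2$, so $v=0$. ∎

**Lemma A.5.** *Let $x$ be a random sequence. Suppose that, for each $\delta>0$, the quantity $d_{k+1}(\delta)$ for $x^{(p)}$ is bounded in $p$. Then $x$ has a linear representation with at most $k$ factors. If $k=0$, then $x=\zeta e$ with $\zeta$ and $e$ as in (d).*

*Proof.* Fix $\delta$. There are a constant $M\ge1$, events $A_p$ of probability at least $1-\delta$, and subspaces $E_p\subset\mathbb R^p$ of codimension at most $k$, such that $\mathrm E\,1_{A_p}(w^\top x)^2\le M\|w\|^2$ on $E_p$.

Pass to a subsequence along which $1_{A_p}\to h$ weakly in $L^2$ and, for each $j$, the orthogonal projections onto $E_p\cap\mathbb R^j$ converge. The limit subspaces increase with $j$, and the $j$-th has codimension at most $k$ in $\mathbb R^j$. Their union $E$ has codimension at most $k$ in $\mathcal W$.

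Each $w\in E$ is a limit of vectors $w_p\in E_p$ inside a fixed $\mathbb R^j$. For each constant $R$, we have $\min\{(w_p^\top x)^2,R\}\to\min\{(w^\top x)^2,R\}$ in $L^2$. Letting $p\to\infty$ and then $R\to\infty$ gives $\mathrm E\,h(w^\top x)^2\le M\|w\|^2$ on $E$. Since $0\le h\le1$ and $\mathrm Eh\ge1-\delta$, we have $\mathrm P(h\ge1/2)\ge1-2\delta$.

Apply this with $\delta=2^{-j}$ to obtain $h_j$, $M_j$ and $E^{(j)}$. Put $\Omega_j=\bigcap_{i\ge j}\{h_i\ge1/2\}$. These events increase, $\mathrm P(\Omega_j)\to1$, and
$$
\mathrm E\,1_{\Omega_j}(w^\top x)^2\le2M_j\|w\|^2,\qquad w\in E^{(j)}.\tag{A.5}
$$
If $k=0$, we conclude by taking $\zeta^{-2}=\sum_{j\ge1}2^{-j-1}M_j^{-1}1_{\Omega_j}$.

In general, (A.5) shows that $w\mapsto1_{\Omega_j}w^\top x$ agrees on $E^{(j)}$ with a bounded operator from $\ell_2$ to $L^2$. The difference of the two maps has rank at most $k$. So $1_{\Omega_j}x$ has a reduced representation, with loadings $L^{(j)}$ and $k_j\le k$ factors.

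For $j'\ge j$, multiply the representation of $1_{\Omega_{j'}}x$ by $1_{\Omega_j}$. This represents $1_{\Omega_j}x$ with loadings $L^{(j')}$. By Lemma A.4(iii), $k_j$ is nondecreasing, so it is constant from some $j_0$ on. From then on the matrices $H$ in that lemma are invertible. With $L=L^{(j_0)}$, we can therefore write
$$
1_{\Omega_j}x=Lg^{(j)}+\epsilon^{(j)},\qquad j\ge j_0,
$$
where $\epsilon^{(j)}$ is diversifiable.

Take $W_\nu\to0$ with $L^\top W_\nu=I$. Then $1_{\Omega_j}W_\nu^\top x\to g^{(j)}$ for every $j\ge j_0$. So $W_\nu^\top x$ converges in probability to some $f$, and $1_{\Omega_j}(x-Lf)=\epsilon^{(j)}$. Since $\mathrm P(\Omega_j)\to1$, the sequence $x-Lf$ is diversifiable. ∎

Say that a sequence has property $(\mathrm B_k)$ if it satisfies (b) with $m=k$ and $a_\nu=0$.

**Lemma A.6.** *Fix $q$. Suppose that, for every $k$, each sequence with $(\mathrm B_k)$ has a linear representation with at most $k$ factors. Then (b) implies (a).*

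*Proof.* Let $y$ satisfy (b), and let $W_\nu\to0$ be $(m+2)$-tuples. Apply (b) to the first $m+1$ columns, and apply it again on the orthogonal complement in $\mathbb R^{m+2}$ of the vector obtained. This gives two orthonormal combinations whose returns are constants plus $o_p(1)$. A unit combination of these two cancels the constants. So $y$ has $(\mathrm B_{m+1})$, and it has a reduced representation $y=Lg+\epsilon$ with at most $m+1$ factors.

Suppose there are exactly $m+1$. Apply (b) to the tuples of Lemma A.4(ii), and pass to a subsequence along which $v_\nu\to v$. Then $v^\top g-a_\nu\to0$ in probability, so $v^\top g$ is constant. After a rotation, this factor becomes the intercept. ∎

### Proof of Theorem 3.2

By homogeneity, it suffices to bound the left sides under the assumption $b_k(\delta)<1$.

**Proof of (3.1).** Solve (2.2) for $x$ with $\gamma=\eta/k$ and $r=\lceil2/\gamma\rceil$. Let $P$ be the projection onto $\min(r,p)$ leading eigenvectors of $K$. By Lemma A.1(ii), the matrix $H=B/6+P/(2r)$ has trace at most one.

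Lemma A.2 gives a subspace $V$ of dimension at most $k-1$ and an event $A$ of probability at least $1-\delta-\eta$. On $A$, we have $x=a+\xi$ with
$$
a\in V,\qquad \xi^\top B\xi\le6R^2,\qquad\|P\xi\|^2\le2rR^2.
$$
Let $z=B^{1/2}x$, and let $T$ be the projection onto $B^{1/2}V$. On $A$, we have $\|(I-T)z\|^2\le6R^2$. By Lemma A.1(i), $\mathrm E\,u\|Tz\|^2\le(k-1)\gamma\le\eta$.

Put $A'=A\cap\{\|Tz\|^2\le1+6R^2\}$. On $A\setminus A'$ we have $u\|Tz\|^2>1/2$, so $\mathrm P(A')\ge1-\delta-3\eta$. On $A'$ we have $u\ge1/(2+12R^2)$, so
$$
\mathrm E(xx^\top1_{A'})\preceq(2+12R^2)K.
$$
For a unit vector $w\perp PV$, on $A'$ we have $w^\top x=w^\top(I-P)x+w^\top P\xi$. Since $\lambda_{r+1}(K)\le1$,
$$
\mathrm E\,1_{A'}(w^\top x)^2\le2(2+12R^2)+4rR^2.
$$
As $\dim PV\le k-1$, the right side bounds $d_k(\delta+3\eta)^2$. Now use $r\le3k/\eta$, and run the argument with $\eta/3$ in place of $\eta$.

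**Proof of (3.2).** We use a net argument of the kind that proves Dvoretzky's theorem. Put $\alpha=\eta/15$ and $R=9/\alpha$. Solve (2.2) with $\gamma=\alpha^5/(8k)$ and $r=\lceil2/\gamma\rceil$. Define
$$
z=B^{1/2}x,\qquad D=\{\|z\|>R\},\qquad \bar z=1_D\,z/\|z\|,\qquad S=\mathrm E\,\bar z\bar z^\top.
$$
On $D$ we have $\|z\|^{-2}\le2u$. Hence $S\preceq2\gamma I$, and $\mathrm{Tr}\,S\le1$.

Let $\phi$ equal one on $[-\alpha,\alpha]$, vanish outside $[-2\alpha,2\alpha]$, and be linear in between. For $g\in\mathbb R^p$, put $\Phi(g)=\mathrm E\,1_D\phi(g^\top\bar z)$. Then
$$
|\Phi(g)-\Phi(g')|\le\alpha^{-1}\|S^{1/2}(g-g')\|\le\alpha^{-1}\sqrt{2\gamma}\,\|g-g'\|.
$$
Let $G$ be a $p\times k$ standard Gaussian matrix. For each unit vector $v$, we have $\mathrm E\,\Phi(Gv)\le2\alpha$. The unit sphere of $\mathbb R^k$ has an $\alpha^2$-net of size at most $(3/\alpha^2)^k\le\exp(2k/\alpha)$.

We use Gaussian concentration on the net. To pass from the net to the sphere, we use the inequality $\mathrm E\|MG\|\le\|M\|_F+\sqrt k\|M\|$ for fixed $M$ (Gordon, 1985). This gives
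$$
\mathrm E\sup_{\|v\|=1}\Phi(Gv)\le2\alpha+\frac{\sqrt{2\gamma}}\alpha\sqrt{\frac{4k}\alpha}+\alpha\,\mathrm E\|S^{1/2}G\|\le5\alpha.
$$
The same inequality gives $\mathrm E\|B^{1/2}G\|\le\sqrt3+\sqrt{k\gamma}\le3$. By Markov's inequality, we can fix $G$ with $\sup_v\Phi(Gv)\le15\alpha=\eta$ and $\|B^{1/2}G\|\le9$.

By (A.3), some unit vector $v$ has $\mathrm P(|v^\top G^\top z|>9)\le\delta$. On $D\cap\{|v^\top G^\top z|\le9\}$ we have $\phi(v^\top G^\top\bar z)=1$. Therefore $\mathrm P(D)\le\delta+\eta$.

Outside $D$ we have $u\ge1/(1+R^2)$. So $d_r(\delta+\eta)^2\le(1+R^2)\lambda_r(K)\le1+R^2$. Since $r\le Ck/\eta^5$, this proves (3.2). ∎

### Proof of Theorem 3.1 and Corollary 3.1

**(a)⇒(b).** Choose a unit vector $v_\nu$ with $L^\top W_\nu v_\nu=0$, and put $a_\nu=v_\nu^\top W_\nu^\top\mu$.

**(b)⇒(a).** Let $x$ have $(\mathrm B_k)$. We claim that $b_{k+1}(\delta)$ for $x^{(p)}$ is bounded in $p$, for every $\delta$. Otherwise there are orthonormal $(k+1)$-tuples $U_\nu$ with $\mathrm P(|v^\top U_\nu^\top x|>\nu)>\delta$ for all unit vectors $v$. Then $W_\nu=U_\nu/\nu$ violates $(\mathrm B_k)$. By (3.1) and Lemma A.5, $x$ has a linear representation with at most $k$ factors. Lemma A.6 completes the argument.

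**(a)⇔(d).** For a diversifiable sequence $\epsilon$, the quantity $b_1(\delta)$ is bounded in $p$. Apply (3.1) with $k=1$, and then Lemma A.5 with $k=0$. The converse is immediate.

**(d)⇒(e)⇒(b).** Use the density proportional to $(1+\zeta^2+\|f\|^2)^{-1}$. Under the new measure, the variance of $w^\top y$ is at most a constant times $\|w\|^2$ on $\ker L^\top$. This gives (e). Given (e), take $p$ so large that $W_\nu$ is supported on the first $p$ coordinates. Choose $v_\nu$ so that $W_\nu v_\nu$ is orthogonal to the $m$ leading eigenvectors of $\mathrm{Cov}(y^{(p)})$. The variance of its return tends to zero. Equivalent measures have the same convergence in probability, so (b) follows.

**(d)⇒(c).** Apply (A.1) with $x=\Delta y^{(p)}$ and $\xi=\Delta\epsilon^{(p)}$. For every $M$,
$$
\gamma\le\mathrm{Tr}B'+2\mathrm P(\zeta>M)+4M^2\,\mathrm{Tr}B'.
$$
Choose $M$ with $\mathrm P(\zeta>M)\le\gamma/4$. The trace bound in (A.1) then gives $1+\lambda_{m+1}(K_p)\le2(m+1)(1+4M^2)$.

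**(c)⇒(b).** Lemma A.1(i) gives $\mathrm P(u<1/2)\le2r\gamma$. Hence $d_{m+1}(2r\gamma)^2\le2\lambda_{m+1}(K_p)$ for the vector $\Delta y^{(p)}$. By Lemma A.5, $\Delta y$ has a linear representation with at most $m$ factors, so it has $(\mathrm B_m)$. The symmetrization inequality $\mathrm P(|\xi-\mathrm{med}\,\xi|>t)\le2\mathrm P(|\Delta\xi|>t)$ gives (b).

**Minimal representations.** In a minimal representation, $1,f_1,\dots,f_m$ are linearly independent, and no nontrivial combination of the columns of $L$ lies in $\ell_2$. Otherwise a factor could be moved into $\mu$ or $\epsilon$. So $\Delta y=L\Delta f+\Delta\epsilon$ is reduced. Lemma A.4 gives the uniqueness of the column space of $L$ modulo $\ell_2$, and of the span of $\Delta f$. If $\Delta f'=H\Delta f$, then $f'-Hf$ is constant, which gives the claim about the factors. Lemma A.3 gives $\pi_f>0$.

Now let $r\gamma<\pi_f$. Choose $\tau\in(0,1)$ with $\pi_1:=r\gamma/(1-\tau)+2\tau<\pi_f$. There are $c>0$ and $M$, not depending on $p$, such that every unit vector $w\in\mathbb R^p$ satisfies
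$$
\mathrm P\big(|w^\top L_p\Delta f|\ge c\|L_p^\top w\|\big)\ge\pi_1,\qquad \mathrm P(|w^\top\Delta\epsilon|>M)\le\tau,\qquad \mathrm P(u\le\tau)\le\frac{r\gamma}{1-\tau}.\tag{A.6}
$$
These bounds come from Lemma A.3, tightness and Lemma A.1(i), respectively. So with probability at least $\tau$, we have both $u>\tau$ and $|w^\top\Delta y|\ge c\|L_p^\top w\|-M$. Consequently
$$
(w^\top K_pw)^{1/2}\ge\tau\big(c\|L_p^\top w\|-M\big).\tag{A.7}
$$
Lemma A.4(ii) implies $\sigma_m(L_p)\to\infty$. Hence $\lambda_m(K_p)\to\infty$.

**The corollary.** Suppose $\mu$ is not continuous on $\ker L^\top$. Then there are $w_\nu\to0$ with $L^\top w_\nu=0$ and $w_\nu^\top\mu=1$. This gives $w_\nu^\top y\to1$, which is excluded. So $\mu$ agrees on $\ker L^\top$ with an element of $\ell_2$, and the difference has the form $L\lambda$. ∎

### Proof of Theorem 3.3

Example 4.3 treats $q=1$, and the proof of (a)⇒(b) is unchanged. Let $q\ne1$. We use the following result, due to Kalton (1978) for $q<\infty$ and to Kalton and Roberts (1983) for $q=\infty$.

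> Let $0<q\le\infty$ with $q\ne1$. Suppose $F:\mathcal W\to\mathbb R$ satisfies $F(tw)=tF(w)$ for all real $t$, and $|F(v+w)-F(v)-F(w)|\le M(\|v\|_q+\|w\|_q)$ for a constant $M$. Then there are a linear functional $\ell$ and a constant $M'$ such that $|F(w)-\ell(w)|\le M'\|w\|_q$ for all $w$.

By Lemma A.6, it suffices to find a linear representation with at most $k$ factors for a sequence $x$ that has $(\mathrm B_k)$ with respect to $\|\cdot\|_q$. Let $\mathcal G=\mathcal G(x)$, defined with this norm. Then $\dim\mathcal G\le k$. Indeed, if $W_\nu\to0$ and $W_\nu^\top x\to g\in\mathbb R^{k+1}$, then $(\mathrm B_k)$ gives $v^\top g=0$ for some unit vector $v$.

**Step 1.** *If $\|w_\nu\|_q\to0$, then the $L^0$ distance from $w_\nu^\top x$ to $\mathcal G$ tends to zero.*

Suppose not. Pass to a subsequence on which the distance is bounded below and $\|w_\nu\|_q\le4^{-\nu}$. Define a new random sequence by $x'_\nu=2^\nu w_\nu^\top x$.

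The map $a\mapsto\sum_\nu a_\nu2^\nu w_\nu$ is bounded from $(\mathcal W,\|\cdot\|_2)$ to $(\mathcal W,\|\cdot\|_q)$. So $x'$ has $(\mathrm B_k)$ for the Euclidean norm, and its Euclidean limit space $\mathcal G(x')$ is contained in $\mathcal G$. By the proof of (b)⇒(a) above and Lemma A.4, we can write $x'=L'f'+\epsilon'$, with factors in $\mathcal G$ and $\epsilon'$ diversifiable. Then $w_\nu^\top x$ differs from an element of $\mathcal G$ by $2^{-\nu}\epsilon'_\nu=o_p(1)$. This is a contradiction.

**Step 2.** *The coefficients can be chosen linearly in $w$.*

If $\mathcal G=\{0\}$, Step 1 finishes the proof. Otherwise let $f$ be a basis of $\mathcal G$. For each $\delta>0$ there is a constant $M_\delta$ such that every $w$ admits a vector $a_\delta(w)$ with
$$
\mathrm P\{|w^\top x-a_\delta(w)^\top f|>M_\delta\|w\|_q\}\le\delta.\tag{A.8}
$$
Indeed, if unit vectors $w_\nu$ admitted no such coefficients for $M_\delta=\nu$, then $w_\nu/\nu$ would contradict Step 1.

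By Lemma A.3, there are $c,\delta_0>0$ with $\mathrm P(|a^\top f|>c\|a\|)>3\delta_0$ for all $a\ne0$. Choose $F=a_{\delta_0}$ to be homogeneous, by fixing it at one point of each line through the origin. Combining this lower bound with (A.8) for $v$, $w$ and $v+w$ gives
$$
c\|F(v+w)-F(v)-F(w)\|\le M_{\delta_0}\big(\|v+w\|_q+\|v\|_q+\|w\|_q\big).
$$
In the same way, $c\|F(w)-a_\delta(w)\|\le(M_\delta+M_{\delta_0})\|w\|_q$ for $\delta\le\delta_0$.

Apply the cited result to each coordinate of $F$. This gives a matrix $L$ such that $F(w)-L^\top w$ is bounded on the unit ball of $\|\cdot\|_q$. Hence so is $a_\delta(w)-L^\top w$, for each $\delta\le\delta_0$. By (A.8), the family $\{w^\top(x-Lf):\|w\|_q\le1\}$ is tight. ∎

### Proof of Theorem 3.4

Put $\rho=(1+p/n)^{1/2}$. By the proof of (a)⇒(d), the error vector of observation $t$ can be written $\epsilon_t=\zeta_te_t$, with $\mathrm E\,e_te_t^\top\preceq I_p$. Write $\hat{\mathrm E}$ for the average over ordered pairs of distinct observations.

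**A uniform bound on the errors.** Let $S=\sup_{\|w\|\le1}n^{-1}\sum_t|w^\top e_t|$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathrm ES\le1+2\sqrt{p/n}\le3\rho$.

Let $H\succeq0$ have trace at most one, and let $g$ be a standard Gaussian vector. Since $\|H^{1/2}e_t\|=\sqrt{\pi/2}\,\mathrm E_g|g^\top H^{1/2}e_t|$, we have $n^{-1}\sum_t\|H^{1/2}e_t\|\le2S$. Define
$$
D(M)=\sup_{H\succeq0,\ \mathrm{Tr}H\le1}\ \frac1n\sum_t\min\Big(1,\frac{\|H^{1/2}\epsilon_t\|}{M\rho}\Big).
$$
Splitting according to whether $\zeta_t>\sqrt M$ gives
$$
\mathrm ED(M)\le\mathrm P(\zeta>\sqrt M)+6/\sqrt M.\tag{A.9}
$$
The right side tends to zero as $M\to\infty$, uniformly in $n$ and $p$. For every such $H$, we also have $\hat{\mathrm E}\min\{1,\|H^{1/2}\Delta\epsilon\|/(M\rho)\}\le2D(M)$.

**The $(m+1)$-th eigenvalue.** Apply (A.1) to the empirical law of the differences, and note that $(m+1)\gamma<1$. If $\lambda_{m+1}(\hat K)>M^2\rho^2$, then $H=M^2\rho^2B'$ has trace at most one, and so $\gamma\le M^{-2}+2D(M)$. By (A.9), the probability of this tends to zero as $M\to\infty$. Hence $\lambda_{m+1}(\hat K)=O_p(\rho^2)$.

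**The loadings and the factor number.** We check (A.6) for the empirical law, with $M\rho$ in place of $M$.

- The first bound holds for all $w$ with probability tending to one. This follows from the law of large numbers for U-statistics, applied to the finitely many events of Lemma A.3.
- The second bound holds for all $w$ when $2D(M)\le\tau$.
- The third bound always holds.

Thus (A.7) applies. With probability arbitrarily close to one for large $M$ and $n$,
$$
(w^\top\hat Kw)^{1/2}\ge\tau\big(c\|L_p^\top w\|-M\rho\big)\qquad\text{for all unit vectors }w.
$$
Taking $w$ with $\hat Pw=0$ gives $\|(I-\hat P)L_p\|=O_p(\rho)$. The Frobenius bound follows because $m$ is fixed. Taking $w$ in the range of $L_p$ gives $\lambda_m^{1/2}(\hat K)\ge\tau\{c\,\sigma_m(L_p)-M\rho\}$. Together with the bound on $\lambda_{m+1}(\hat K)$, this proves the consistency of $\hat m$.

**The common components.** If $\mu=0$, then
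$$
\hat L\hat f_t-L_pf_t=\hat P\epsilon_t-(I-\hat P)L_pf_t.
$$
The second term is $O_p(\rho)$. The matrix $\hat P$ is a symmetric function of the sample. Exchangeability and the choice $H=\hat P/m$ therefore give
$$
\mathrm E\min\Big(1,\frac{\|\hat P\epsilon_t\|}{\sqrt m\,M\rho}\Big)\le\mathrm ED(M).
$$
By (A.9), $\|\hat P\epsilon_t\|=O_p(\rho)$. Since $\rho^2/p=1/n+1/p$, the proof is complete. ∎
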